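# A short proof of Harris ergodicity for Bayesian envelope quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee, Chakraborty and Su showed that their Metropolis-within-Gibbs sampler for Bayesian envelope quantile regression is Harris ergodic. We give a short, self-contained proof of this theorem, under the same priors and for every envelope dimension. The model enters through one integral bound, which also shows that the posterior is proper. Recurrence then follows from Tonelli's theorem and the Markov property, without any convergence theorem or analysis of lower-dimensional chains. The proof also covers censored data, provided that at least one response is uncensored.

**Key words and phrases:** Envelope model; Harris recurrence; Metropolis-within-Gibbs sampling; Posterior propriety; Quantile regression.

## 1. Introduction

Envelope models [3] improve estimation by separating the variation that is relevant to a regression from the variation that is not. They were brought to quantile regression in [4]. Lee, Chakraborty and Su [7] developed a Bayesian envelope quantile regression (BEQR) model, together with a sampler for its posterior. Their main theoretical result [7, Theorem 2] is that the sampler is Harris ergodic, and hence valid from every starting point. The difficulty is that the columns of one parameter matrix are updated by separate Metropolis steps. A column might be rejected forever while the other parameters drift, which would keep the chain in a set of posterior measure zero. Positivity and continuity of all the densities do not prevent this [8, Example 9].

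Several approaches to Harris recurrence are available. Tierney [9] used harmonic functions to treat Gibbs samplers and full-dimensional Metropolis–Hastings samplers. Asmussen and Glynn [1] gave a short proof for chains with a transition density. The BEQR sampler belongs to none of these classes, except at the two extreme envelope dimensions. Forré [5] recently gave a self-contained convergence criterion. One of its hypotheses is that the singular part of the law of the chain vanishes asymptotically from every starting point, which is the point at issue here.

The closest work is that of Chan and Geyer [2, Theorem 1] and Roberts and Rosenthal [8, Section 5], who study the chains obtained by freezing some of the coordinates. In [8], integrability of the target over all coordinate hyperplanes leads to Harris recurrence of an irreducible random-scan sampler. The proof is an induction over these smaller chains, and it rests on the general convergence theory.

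In this article, we keep the idea of integrating over coordinate slices, which comes from that work, but we do not need the smaller chains or the general theory. Let $h(x)$ be the probability of never visiting a given set of positive measure, starting from $x$. If $h$ is not identically zero, we take a maximal slice on which it has positive integral. One iteration of the sampler strictly decreases that integral, whereas the Markov property says that it cannot. On the full space, this use of an invariant density is classical. The contribution here is the maximal choice of slice, which makes the same comparison work for every starting point.

The proofs of [7] appear in a supplement that we have not consulted. Our comparisons are therefore with the general arguments cited above. No result of [7] is assumed.

## 2. A review of the BEQR model

Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, for $i=1,\dots,n$, be the data, where $n\ge1$. Fix a quantile level $\tau\in(0,1)$ and an envelope dimension $u\in\{0,\dots,p\}$. Put $d_1=u$ and $d_2=p-u$. For $A\in\mathbb R^{(p-u)\times u}$, define

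$$
\Gamma_1=\begin{pmatrix}I_u\\ A\end{pmatrix}(I_u+A^TA)^{-1/2},\qquad
\Gamma_2=\begin{pmatrix}-A^T\\ I_{p-u}\end{pmatrix}(I_{p-u}+AA^T)^{-1/2}.
$$

The predictors are normal with mean $\mu_X$ and covariance $\Sigma$, and the $\tau$th conditional quantile of $Y_i$ is $Q_i$, where

$$
\Sigma=\Gamma_1\Omega_1\Gamma_1^T+\Gamma_2\Omega_2\Gamma_2^T,\qquad
Q_i=\mu_Y+\beta^T(X_i-\mu_X),\qquad \beta=\Gamma_1\eta .
$$

Here, $\eta\in\mathbb R^u$, and $\Omega_k$ is a $d_k\times d_k$ positive definite matrix. Because $(\Gamma_1,\Gamma_2)$ is orthogonal, $|\Sigma|=|\Omega_1||\Omega_2|$.

The errors are asymmetric Laplace with scale $\sigma$, and are represented by the mixture in [6]. That is, $Z_i$ is exponential with mean $\sigma$, and

$$
Y_i\mid X_i,Z_i\sim \mathrm N(Q_i+\theta Z_i,\ \sigma\gamma^2Z_i),\qquad
\theta=\frac{1-2\tau}{\tau(1-\tau)},\quad \gamma^2=\frac{2}{\tau(1-\tau)}.
$$

When $u=0$, the parameters $\eta$, $\Omega_1$, and $A$ are absent, $\beta=0$, and $\Gamma_2=I_p$. When $u=p$, the parameters $\Omega_2$ and $A$ are absent, and $\Gamma_1=I_p$. Throughout, a factor belonging to an absent parameter equals one, and the corresponding sampling step is omitted.

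## 3. Harris ergodicity of the BEQR sampler

### 3.1 Prior and posterior distributions

We use the priors of [7]:

1. $\mu_Y$ and $\mu_X$ have flat priors.
2. $\pi(\sigma)\propto\sigma^{-a-1}e^{-b/\sigma}$, where $a,b>0$.
3. $\pi(A)$ is a nondegenerate matrix normal density.
4. $\pi(\eta\mid\sigma,A)$ is the $\mathrm N(\Gamma_1^T\mathbf e,\ \sigma\gamma^2M^{-1})$ density, where $\mathbf e\in\mathbb R^p$ and $M$ is positive definite.
5. For $k=1,2$, $\pi(\Omega_k)\propto|\Omega_k|^{-(\nu_k+d_k+1)/2}\exp\{-\operatorname{tr}(\Psi_k\Omega_k^{-1})/2\}$, where $\nu_k>0$ and $\Psi_k$ is positive definite.

The last expression is integrable, and so defines an inverse Wishart density, exactly when $\nu_k>d_k-1$. We need only the weaker condition

$$
\nu_k+n>d_k,\qquad k=1,2. \tag{3.1}
$$

Write $w=(Z,\mu_Y,\mu_X,\eta,\sigma,\Omega_1,\Omega_2)$, where $Z=(Z_1,\dots,Z_n)$, and let $\mathrm N(\cdot\,;\mu,V)$ denote a normal density. The unnormalized posterior density is

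$$
\begin{aligned}
f(w,A)={}&\pi(A)\,\pi(\sigma)\,\pi(\eta\mid\sigma,A)\,\pi(\Omega_1)\,\pi(\Omega_2)\\
&\times\prod_{i=1}^n \mathrm N(X_i;\mu_X,\Sigma)\,
\mathrm N(Y_i;Q_i+\theta Z_i,\sigma\gamma^2Z_i)\,\sigma^{-1}e^{-Z_i/\sigma}.
\end{aligned}\tag{3.2}
$$

It is positive and finite on the state space, which is the product of the ranges of the individual variables, with $Z_i>0$ and $\sigma>0$.

**Theorem 1.** *Under (3.1), there is a constant $C<\infty$ such that*

$$
\int f(w,A)\,dw\le C\,\pi(A)\qquad\text{for every }A. \tag{3.3}
$$

*In particular, the posterior is proper.*

All proofs are given in the Supplementary Material S2, which follows the Discussion.

**Remark 1.** Condition (3.1) holds for every pair of inverse Wishart prior densities, so it does not restrict the model of [7]. If item 5 is instead read as a possibly improper prior with arbitrary $\nu_k>0$, then (3.1) is necessary for a posterior distribution to exist; see S3.

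### 3.2 The data augmentation sampler

We now recall Algorithm 1 of [7]. Put $v_i=\sigma\gamma^2Z_i$ and $U_i=X_i-\mu_X$. Steps 1–7 draw from the full conditional distributions of (3.2). We record enough of their form to see that they are proper at every state.

**Algorithm 1.** One iteration of the BEQR sampler.

*Step 1.* Draw the $Z_i$ independently from the densities proportional to

$$
z^{-1/2}\exp\left\{-\frac{(Y_i-Q_i)^2/z+(\theta^2+2\gamma^2)z}{2\sigma\gamma^2}\right\},\qquad z>0.
$$

This function is integrable even when $Y_i=Q_i$.

*Steps 2–4.* Draw $\mu_Y$, $\mu_X$, and $\eta$ in turn from their normal full conditionals. The respective precisions, all positive definite, are

$$
\sum_i v_i^{-1},\qquad n\Sigma^{-1}+\beta\beta^T\sum_i v_i^{-1},\qquad
\frac{M}{\sigma\gamma^2}+\sum_i v_i^{-1}\Gamma_1^TU_iU_i^T\Gamma_1 .
$$

*Step 5.* Draw $\sigma$ from its inverse gamma full conditional, which has shape $a+(3n+u)/2$ and scale at least $b$.

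*Steps 6–7.* For $k=1,2$, draw $\Omega_k$ from $\mathrm{IW}_{d_k}\big(\Psi_k+\sum_i\Gamma_k^TU_iU_i^T\Gamma_k,\ \nu_k+n\big)$.

*Step 8.* Visit each column of $A$ once, in an independently drawn random order. At each visit, form $A^*$ by adding a $\mathrm N(0,\xi^2I_{p-u})$ vector to that column, where $\xi>0$ is fixed. Replace $A$ by $A^*$ with probability $\min\{1,f(w,A^*)/f(w,A)\}$.

### 3.3 A recurrence criterion

Little of the structure of Algorithm 1 is needed. Let $E=E_1\times\dots\times E_m$ be a product of nonempty open subsets of Euclidean spaces, and let $f:E\to(0,\infty)$ be measurable. For $J\subseteq\{1,\dots,m\}$, write $x_J$ for the blocks of $x$ indexed by $J$, and $x_{-J}$ for the others. Suppose that block $j$ is updated by a Markov kernel

$$
K_jg(x)=r_j(x)g(x)+\int_{E_j}\kappa_j(x,y)\,g(y,x_{-j})\,dy, \tag{3.4}
$$

where $\kappa_j$ is measurable and $r_j(x)=1-\int\kappa_j(x,y)\,dy\ge0$ is the rejection probability. Let $G$ be a set of blocks for which $r_j\equiv0$.

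A *sweep* is a product $K_{j_1}\cdots K_{j_m}$ in which each block occurs exactly once. Let $P$ be a fixed convex combination of sweeps.

**Proposition 1.** *Suppose that:*

*(a) for every $j$ and every $x_{-j}$, the function $f(x)\kappa_j(x,y)$ is positive and symmetric in $(x_j,y)$;*

*(b) $\int f\,dx_J<\infty$ for every $J\supseteq G$ and every $x_{-J}$.*

*Then $P$ is Harris ergodic, with invariant density proportional to $f$.*

Condition (a) is detailed balance together with positivity. Condition (b) is the hyperplane condition of [8, Corollary 18], but it is imposed only on slices in which all blocks of $G$ are free. For Algorithm 1, these are the slices controlled by (3.3). We thus obtain the main theorem of [7].

**Theorem 2.** *Under (3.1), and in particular for all inverse Wishart prior densities, the chain generated by Algorithm 1 is Harris ergodic for every $u\in\{0,\dots,p\}$. That is, it is $\phi$-irreducible, aperiodic, and Harris recurrent. The posterior is its invariant distribution and can be taken as $\phi$.*

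## 4. The sampler with censored data

Suppose that each censored response is known only to lie in a given half-line $T_i$. Tobit censoring corresponds to $T_i=(-\infty,0]$. Following [7, Section 4], we replace each censored $Y_i$ in (3.2) by a latent value $Y_i^*\in T_i$, and add these values to $w$ as one further block.

Under the full conditional of this block, the $Y_i^*$ are independent $\mathrm N(Q_i+\theta Z_i,v_i)$ variables truncated to $T_i$. The sampler is Algorithm 1 applied to the completed responses, with this Gibbs step inserted at any fixed position. The following result corresponds to Theorem 3 of [7].

**Theorem 3.** *Suppose that (3.1) holds and that at least one response is uncensored. Then, for every $u\in\{0,\dots,p\}$, the censored-data posterior is proper, and the sampler is Harris ergodic with this posterior as its invariant distribution.*

**Remark 2.** The statement in [7] does not mention an uncensored response. The assumption is implicit there, because the posterior is improper if every response is tobit censored; see S3. We make no recurrence claim in that case.

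## 5. Discussion

The route to Harris recurrence in [8] has four stages:

1. The almost-everywhere convergence theorem yields a null-set characterization of Harris recurrence (Proposition 1 and Theorem 6 there).
2. An absolute continuity argument reduces the problem to showing that every coordinate eventually moves (Lemma 10 and Theorem 12).
3. Piecewise Harris recurrence of the subchains forces these moves (Theorem 16).
4. An induction on dimension supplies that property (Corollaries 17 and 18).

To use this route for Algorithm 1, one must also pass from random scans of scalar coordinates to sweeps of blocks. In our proof, the single identity (S2.2) and a maximal choice of slice replace all four stages. The argument applies directly to sweeps, and it treats the extreme dimensions $u=0$ and $u=p$ together with the others.

The argument gives no rate of convergence. It would be of interest to determine whether the BEQR sampler is geometrically ergodic.

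## Supplementary Material

### S1. Definitions

All sets and functions are Borel measurable. Integrals are with respect to Lebesgue measure, and a symmetric matrix is identified with its upper triangle. All integrands are nonnegative, so Tonelli's theorem allows any order of integration.

Let $(\Phi_t)$ be a Markov chain with kernel $P$ and invariant probability measure $\Pi$.

- The chain is *$\phi$-irreducible*, for a nonzero measure $\phi$, if $\phi(B)>0$ implies $\sum_{t\ge1}P^t(x,B)>0$ for every $x$.
- It is *aperiodic* if there are no disjoint sets $D_1,\dots,D_d$ of positive $\Pi$-measure, with $d\ge2$, such that $P(x,D_{i+1})=1$ for all $x\in D_i$, where indices are taken modulo $d$.
- It is *Harris recurrent* if $\Pi(B)>0$ implies $\Pr_x(\Phi_t\in B\text{ infinitely often})=1$ for every $x$.

A chain with all three properties is *Harris ergodic*. Stating recurrence in terms of $\Pi$ loses nothing. Indeed, if $\Pi(B)=0$, invariance gives $\sum_{t\ge1}P^t(x,B)=0$ for $\Pi$-almost every $x$, so $B$ is null for every irreducibility measure.

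### S2. Proofs

#### S2.1 Proof of Theorem 1

Integrating out $Z_i$ replaces the last two factors of observation $i$ in (3.2) by $\ell_\sigma(Y_i-Q_i)$, where

$$
\ell_\sigma(s)=\int_0^\infty \mathrm N(s;\theta z,\sigma\gamma^2z)\,\sigma^{-1}e^{-z/\sigma}\,dz .
$$

This is a probability density in $s$. Bounding the normal density by its maximum gives $\ell_\sigma\le(\sqrt2\,\gamma\sigma)^{-1}\le\sigma^{-1}$. We also have $\mathrm N(X_i;\mu_X,\Sigma)\le(|\Omega_1||\Omega_2|)^{-1/2}$.

Apply these two bounds to observations $2,\dots,n$. Then integrate, in this order, $\ell_\sigma(Y_1-Q_1)$ over $\mu_Y$, $\mathrm N(X_1;\mu_X,\Sigma)$ over $\mu_X$, and $\pi(\eta\mid\sigma,A)$ over $\eta$. Each integral equals one. Therefore,

$$
\int f\,dw\le\pi(A)\int\sigma^{-(n-1)}\pi(\sigma)\,d\sigma\ \prod_{k=1}^2\int|\Omega_k|^{-(n-1)/2}\pi(\Omega_k)\,d\Omega_k .
$$

The first integrand is an inverse gamma kernel with shape $a+n-1>0$. The others are inverse Wishart kernels with degrees of freedom $\nu_k+n-1>d_k-1$. These integrals are finite and do not depend on $A$. ∎

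#### S2.2 Proof of Proposition 1

The proof uses no topology, and applies whenever the $E_j$ are Borel sets of positive measure.

*Invariance, irreducibility, and aperiodicity.* By (b) with $J=\{1,\dots,m\}$, we can normalize $f$ to obtain a probability measure $\Pi$. Multiply (3.4) by $f$, integrate over $x_j$, and use the symmetry in (a). For $g\ge0$ and every $x_{-j}$, this gives

$$
\int fK_jg\,dx_j=\int fr_jg\,dx_j+\int f(1-r_j)g\,dx_j=\int fg\,dx_j. \tag{S2.1}
$$

Hence $\Pi$ is invariant.

By (a), $\kappa_j>0$, and so $r_j<1$, everywhere. Keeping only the integral term of each update shows that a sweep dominates a kernel with a positive density, namely a product of values of $\kappa_1,\dots,\kappa_m$. Thus $Pg>0$ everywhere whenever $g\ge0$ and $\int g\,d\Pi>0$. This gives $\Pi$-irreducibility. It also gives aperiodicity, because a cycle would require $P(x,D_1)=0$ for $x\in D_1$.

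*Harris recurrence.* Let $\Pi(B)>0$, and put $h(x)=\Pr_x(\Phi_t\notin B\text{ for all }t\ge0)$. By the Markov property,

$$
h=1_{B^c}Ph\le Ph .
$$

It suffices to show that $h\equiv0$. The probability of avoiding $B$ from time $s$ onward is then $P^sh(x)=0$, for all $s$ and $x$.

Define $I_Jg=\int fg\,dx_J$, a function of $x_{-J}$ with values in $[0,\infty]$, where $I_\varnothing g=fg$. Suppose that $h\not\equiv0$. Then $I_\varnothing h\not\equiv0$, so there is a maximal set $J$ for which $I_Jh$ is not identically zero. By maximality, $h$ belongs to

$$
\mathcal F=\{g:E\to[0,1]\ :\ I_Lg\equiv0\text{ for every }L\supsetneq J\}.
$$

For $g\in\mathcal F$ and $L\supseteq J$, we have, at every $x_{-L}$,

$$
I_L(K_jg)=\begin{cases}I_Lg,& j\in L,\\ I_L(r_jg),& j\notin L.\end{cases} \tag{S2.2}
$$

The first case is (S2.1), integrated over the other blocks of $L$. In the second case, $I_{L\cup\{j\}}g\equiv0$ and $f>0$. Hence $g(y,x_{-j})=0$ for almost every $(y,x_L)$, and the integral term of (3.4) contributes nothing.

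In both cases, $I_L(K_jg)\le I_Lg$. Thus every $K_j$ maps $\mathcal F$ into itself, and does not increase $I_J$ on $\mathcal F$.

Suppose first that some block lies outside $J$. Fix $x_{-J}$ such that $c=I_Jh(x_{-J})>0$, and evaluate $I_J$ at this point. Choose $j\notin J$, taking $j\in G$ if possible. Apply the factors of any sweep to $h$, from right to left. The function $g$ to which $K_j$ is applied satisfies $g\in\mathcal F$ and $I_Jg\le c$. We claim that

$$
I_J(K_jg)=I_J(r_jg)<c .
$$

If $j\in G$, this holds because $r_j\equiv0$. Otherwise $J\supseteq G$, so $c<\infty$ by (b). Because $r_j<1$, we then have either $I_J(r_jg)<I_Jg\le c$ or $I_J(r_jg)=I_Jg=0<c$. This proves the claim.

The remaining factors cannot increase the integral. Averaging over the finitely many sweeps gives $I_J(Ph)<c=I_Jh$, which contradicts $h\le Ph$.

Therefore $J$ contains every block, which means that $\int h\,d\Pi>0$. Then $Ph>0$ everywhere. Because $\Pi(B)>0$,

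$$
\int h\,d\Pi=\int_{B^c}Ph\,d\Pi<\int Ph\,d\Pi=\int h\,d\Pi .
$$

This is again a contradiction, so $h\equiv0$. ∎

#### S2.3 Proof of Theorem 2

Take as blocks the components of $w$ updated in Steps 1–7, which form $G$, and the columns of $A$. The kernel of Algorithm 1 is a convex combination of sweeps, with one sweep for each ordering of the columns. For a Gibbs block and for a column, respectively, $f(x)\kappa_j(x,y)$ equals

$$
\frac{f(x)\,f(y,x_{-j})}{\int f(s,x_{-j})\,ds}
\qquad\text{and}\qquad
\mathrm N(y;x_j,\xi^2I_{p-u})\,\min\{f(x),f(y,x_{-j})\}.
$$

Both expressions are positive and symmetric in $(x_j,y)$, so (a) holds.

If $J\supseteq G$, then (3.3) bounds $\int f\,dx_J$ by $C$ times the integral of $\pi(A)$ over the columns in $J$. That integral is either one or a normal density evaluated at the remaining columns. It is therefore finite everywhere, so (b) holds. When $u\in\{0,p\}$, there are no columns, and (b) is simply posterior propriety. The theorem now follows from Proposition 1. ∎

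#### S2.4 Proof of Theorem 3

Let $n_0\ge1$ be the number of uncensored responses, and label the observations so that the first is uncensored. For a censored observation, integration over $Z_i$ and $Y_i^*$ gives the factor $\int_{T_i}\ell_\sigma(y-Q_i)\,dy\le1$. The calculation in S2.1 therefore proves (3.3), with $\sigma^{-(n_0-1)}$ in place of $\sigma^{-(n-1)}$. The argument in S2.3 then applies, with the block of latent responses added to $G$. ∎

### S3. Necessity of the assumptions

This section justifies Remarks 1 and 2. It is not used in the proofs above.

For Remark 1, integrate (3.2) over $Z$ and $\mu_Y$. The response factors yield a positive function of $(\eta,\sigma,A)$ alone, because $\mu_X$ enters them only through $\mu_Y-\beta^T\mu_X$. Next, integrate over $\mu_X$. As a function of $\Omega_k$, the result is an inverse Wishart kernel with $\nu_k+n-1$ degrees of freedom and scale matrix

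$$
\Psi_k+\sum_i\Gamma_k^T(X_i-\bar X)(X_i-\bar X)^T\Gamma_k .
$$

Its integral is infinite unless $\nu_k+n>d_k$.

For Remark 2, suppose that every response is tobit censored. After the latent variables are integrated out, the response factors become $\prod_i\int_{-\infty}^{-Q_i}\ell_\sigma(s)\,ds$. This product tends to one as $\mu_Y\to-\infty$, whatever the values of the other parameters. Its integral over $\mu_Y$ is therefore infinite.
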